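\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Geometric Criterion for Diffusion-Uniform Exponential Convergence of Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks with one hidden layer of integrated Cauchy atoms approximate a planar
layer profile, on a patch as thin as the layer, at a cost independent of its
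thickness. We determine when this property extends to the solution of a
convection--diffusion--reaction problem on the whole domain. The coefficients
are constant, the source is analytic, and no corner compatibility is imposed.

On a convex polytope in $\R^d$, the maximum-norm error with $M$ atoms is
$O(\exp(-\gamma M^{1/(2d)}))$ for all such sources, uniformly in the diffusion
parameter, if and only if the polytope has at most one inflow facet. The estimate
covers exponential, characteristic, edge, and corner layers together with the
singularities of the solution, and it extends to all scaled derivatives. With
two or more inflow facets the uniform rate is only algebraic. At a curved outflow
boundary there is no uniform convergence: a layer of thickness $\delta$ with $k$
nonzero principal curvatures requires at least $\gamma\delta^{-k/2}$ neurons. Both
lower bounds hold for every continuous activation and for unrestricted weights.
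\end{abstract}

\section{Introduction}

The standard model for transport with weak diffusion is the Dirichlet problem
\begin{equation}\label{eq:pde}
 \cL u_\eps:=-\eps\Delta u_\eps+b\cdot\nabla u_\eps+cu_\eps=f
 \quad\text{in }\Omega,\qquad u_\eps=0\quad\text{on }\partial\Omega .
\end{equation}
Throughout, $\Omega\subset\R^d$ is bounded and convex, $d\ge2$, $0<\eps\le1$, and
$b\in\R^d$ and $c>0$ are constant. The reaction--diffusion case $b=0$ is included.
For small $\eps$, the solution has layers of width $\eps$ at outflow boundaries and
of width $\sqrt\eps$ at characteristic boundaries. These layers overlap near edges
and corners, where the solution is also singular \cite{rst,ks}.

Classical methods resolve these structures by local mesh refinement. For
reaction--diffusion on polygons, $hp$ finite elements converge exponentially and
uniformly in $\eps$ \cite{melenk,fm}. Deep networks can emulate such spaces. This
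gives the rate $\exp(-\gamma M^{1/(2d+1)})$ in $H^1$, with $M$ parameters, for corner
and edge singularities in dimensions two and three \cite{mops}. It also gives
$\eps$-uniform rates for two-point boundary value problems \cite{osx,rsx}.

A network with one hidden layer has no local refinement, because each neuron is
constant along hyperplanes that cross the domain. Its classical exponential rates
require a target that is analytic on $\overline\Omega$ \cite{mhaskar}. Shallow networks
enriched with layer functions nevertheless perform well in two-dimensional
computations \cite{xr}; see also \cite{ghj} for enriched networks on convex polygons.

Our starting point is the work of Guo, Li, and Xia \cite{glx}. They introduce
integrated Cauchy ridge atoms and prove a thickness-uniform exponential rate for an
analytic profile $U((n\cdot x-s)/\delta)$ on a patch of width $O(\delta)$. They extend
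this to mutually separated patches and suggest a patchwise treatment of curved
layers. Solutions of \eqref{eq:pde} are not sums of such profiles, and atoms chosen
for one patch do not vanish outside it. The question behind their construction
therefore remains: can one hidden layer approximate $u_\eps$ itself, on all of
$\Omega$, at an exponential rate that does not depend on $\eps$?

We show that geometry decides the answer. Let $\cV_M$ denote the networks with $M$
integrated Cauchy atoms, and let $\cR_M\supset\cV_M$ denote all sums of $M$ continuous
ridge functions. Distances between functions are taken in $L^\infty(\Omega)$. If
$\Omega$ is a polytope with at most one inflow facet and $f$ is analytic on
$\overline\Omega$, then
\begin{equation}\label{eq:introA}
 \sup_{0<\eps\le1}\dist(u_\eps,\cV_M)\le C\exp\bigl(-\gamma M^{1/(2d)}\bigr).
\end{equation}
On every other convex polytope, already for $f=1$,
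\begin{equation}\label{eq:introB}
 \gamma M^{-31}\le\sup_{0<\eps\le1}\dist(u_\eps,\cR_M)
 \le\sup_{0<\eps\le1}\dist(u_\eps,\cV_M)\le CM^{-1/(2d)} .
\end{equation}
If the outflow boundary has a point of nonzero curvature, these suprema do not tend
to zero. For example, the unit square with $b=(1,0)$ falls under \eqref{eq:introA}.
With $b=(2,3)$, the field of the outflow benchmark in \cite{glx}, it falls under
\eqref{eq:introB}, although all its layers are straight. To our knowledge,
\eqref{eq:introA} is new for one hidden layer even at $\eps=1$, where only the corner
and edge singularities are present.

The geometric clustering of scales in our construction is familiar from $hp$ methods
and from lightning approximation \cite{gt,bhh}. The latter uses poles in $x+\ii y$ or
products of rational functions, which are not real ridge functions. Our bound for
curved layers builds on the Gegenbauer analysis of ridge functions developed by
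Oskolkov \cite{osk} and Petrushev \cite{pet}. That analysis has given $L^2$ lower
bounds for radial functions on a ball \cite{osk,klm}. A different effect of boundary
geometry, for ReLU networks with constrained coefficients, is studied in \cite{ys}.

The paper makes four contributions.
\begin{itemize}
\item \textbf{Uniform analytic regularity.}
With at most one inflow facet, $u_\eps$ is analytic in the Hilbert geometry of
$\Omega$, with constants independent of $\eps$ (Theorem~\ref{thm:reg}). The proof works in
every dimension and uses no asymptotic expansion.
\item \textbf{Global root-exponential approximation.}
Estimate \eqref{eq:introA} holds together with all scaled derivatives, and the hidden
parameters do not depend on $f$ (Theorem~\ref{thm:main}). It yields an error bound for
residual minimization (Corollary~\ref{cor:res}).
\item \textbf{Necessity of the inflow condition.}
A second inflow facet creates an interior layer that rules out superalgebraic uniform
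convergence for every activation (Theorem~\ref{thm:alg}).
\item \textbf{The cost of curvature.}
A curved boundary layer requires a number of neurons that grows as a power of its
inverse thickness (Theorem~\ref{thm:curved}). The exponent is attained by ridge sums for
reaction--diffusion in a ball.
\end{itemize}

Section~\ref{sec:upper} proves the regularity and approximation results.
Section~\ref{sec:lower} treats the two obstructions, and Section~\ref{sec:concl} discusses
the scope of the results.

\section{Diffusion-Uniform Approximation on Convex Polytopes}\label{sec:upper}

The construction rests on a simple fact. Exponentials of affine functions are ridge
functions, and their products are again ridge functions. On a convex polytope, the
exponentials that decay away from the facets remain bounded however steep they are.
We can therefore build cutoffs and local polynomials from them, and multiply these
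without adding a hidden layer.

\subsection{Layer scales and ridge trial spaces}

Write
\[
 \Omega=\{x:\ell_i(x)>0,\ 1\le i\le m\},\qquad \ell_i(x)=n_i\cdot x-s_i,\qquad |n_i|=1,
\]
with one inequality for each facet $F_i$. Put $\beta_i=b\cdot n_i$. The facet is
\emph{inflow}, \emph{characteristic}, or \emph{outflow} according as $\beta_i>0$,
$\beta_i=0$, or $\beta_i<0$. Let $\mu_i$ be the positive root of
\begin{equation}\label{eq:mu}
 \eps\mu_i^2+\beta_i\mu_i=c,\qquad\text{so that}\qquad \cL e^{-\mu_i\ell_i}=0 .
\end{equation}
In the three cases, $\mu_i$ is of order $1$, $\eps^{-1/2}$, and $\eps^{-1}$.

Fix $r_0>0$. Let $\cA$ be the set of real functions that extend holomorphically, with
modulus at most $1$, to the complex $r_0$-neighborhood of $\Omega$. We assume $f\in\cA$
and write $u=u_\eps$. Positive constants $C,\gamma$ may change from line to line and never
depend on $\eps$, $M$, or $f$. In this section they depend on $\Omega$ only through its
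normals and bounds for its inradius and its diameter $D$.

\paragraph{Trial spaces.}
The class $\cR_M$ consists of the sums $\sum_{j=1}^Mg_j(\xi_j\cdot x)$ with $|\xi_j|=1$ and
$g_j\in C(\R)$. Following \cite{glx}, $\cV_M$ consists of the functions
\[
 A_0+\sum_{j=1}^M\Bigl[A_j\arctan\frac{\xi_j\cdot x-\sigma_j}{\rho_j}
 +\frac{B_j}2\log\bigl((\xi_j\cdot x-\sigma_j)^2+\rho_j^2\bigr)\Bigr],\qquad\rho_j>0 .
\]
Fixing the hidden parameters $(\xi_j,\sigma_j,\rho_j)$ gives a linear subspace, which we
call an \emph{$M$-atom space}.

\paragraph{Moving the facets.}
For $a\in[0,a_0]^m$, let $\Omega^a=\{\ell_i+a_i>0,\ 1\le i\le m\}$, and let $u^a$ solve
\eqref{eq:pde} on $\Omega^a$. We fix $a_0>0$ so small that $\Omega^a$ still has $m$ facets and
lies within distance $r_0/2$ of $\Omega$.

\begin{lem}[Comparison estimates]\label{lem:comp}
On every convex polytope, for $x,y\in\Omega$,
\begin{align}
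 |u(x)|&\le c^{-1}\bigl(1-e^{-\mu_i\ell_i(x)}\bigr)\qquad(1\le i\le m),\label{eq:bar}\\
 |u(x)-u^a(x)|&\le c^{-1}\sum_i\min(1,\mu_ia_i)\,e^{-\mu_i\ell_i(x)},\label{eq:move}\\
 |u(x)-u(y)|&\le C|x-y|+c^{-1}\sum_i\bigl|e^{-\mu_i\ell_i(x)}-e^{-\mu_i\ell_i(y)}\bigr|.\label{eq:lip}
\end{align}
\end{lem}

\begin{proof}
The operator $\cL$ maps the right side of \eqref{eq:bar} to $1$, so \eqref{eq:bar} follows
from the maximum principle. Applied on $\Omega^a$, it gives
$|u^a|\le c^{-1}\min(1,\mu_ia_i)$ on $F_i$. Since $\cL(u-u^a)=0$, this proves \eqref{eq:move}.

For \eqref{eq:lip}, put $\xi=y-x$ and $\ell_i^-=\ell_i+\min(0,n_i\cdot\xi)$. On
$\Omega\cap(\Omega-\xi)=\bigcap_i\{\ell_i^->0\}$, the function $w=u(\cdot+\xi)-u$ satisfies
$|\cL w|\le C|\xi|$. Where $\ell_i^-=0$, \eqref{eq:bar} gives
$|w|\le c^{-1}(1-e^{-\mu_i|n_i\cdot\xi|})$. Hence
\[
 |w|\le C|\xi|+c^{-1}\sum_i\bigl(1-e^{-\mu_i|n_i\cdot\xi|}\bigr)e^{-\mu_i\ell_i^-},
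\]
which at $x$ is \eqref{eq:lip}.
\end{proof}

\subsection{Analytic regularity in the Hilbert geometry}

For $x\in\Omega$ and $\xi\in\mathbb C^d$, define
\[
 \|\xi\|_x=\max_i\frac{|n_i\cdot\xi|}{\ell_i(x)} .
\]
On real vectors, this norm is equivalent to the one that generates the Hilbert metric.
For a real $\xi\ne0$, also put $r_\xi(x)=\min\{\ell_i(x):n_i\cdot\xi\ne0\}$.

We use three standard facts.
\begin{itemize}
\item[(a)] Near a point of $\overline\Omega$ where $r_\xi>0$, the domain is invariant under small
translations along $\xi$. By difference quotients, each $\partial_\xi^ju$ is there an $H^1$
solution of $\cL w=\partial_\xi^jf$ with zero trace on $\partial\Omega$. It is thus continuous up to
the boundary and smooth up to the relative interiors of the facets
\cite[Chapter~8]{gilbarg}. By convexity, a barrier and the interior gradient estimate show
that its gradient is locally bounded up to the boundary. We use this only qualitatively.
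\item[(b)] In the maximum principle for a bounded subsolution, faces of codimension at least
two may be ignored. Indeed, if $E$ is the affine hull of a face of codimension two, then
$e^{b\cdot x/(2\eps)}\log(2D/\dist(x,E))$ is a positive supersolution that is infinite on $E$.
\item[(c)] Suppose that $F$ is smooth on $[-1,1]^q$ and that $|\partial_j^kF|\le C(Ck)^k$ for each
coordinate $j$ and all $k\ge0$. Then $F$ has a bounded holomorphic extension to a neighborhood
of the cube, with size and bound depending only on $C$ and $q$. This is Bernstein's theorem on
separate analyticity. It follows because the one-variable estimate bounds the tensor
Chebyshev coefficient of index $\alpha$ by $C'\exp(-\gamma\max_j\alpha_j)$.
\end{itemize}

The next proof uses Bernstein's method of auxiliary functions. Its constants are uniform in
$\eps$ because the cutoffs decrease along the flow.

\begin{lem}[Directional derivatives]\label{lem:dir}
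Suppose that $\Omega$ has at most one inflow facet. For each unit vector $\xi$ there is $C$
such that
\[
 |\partial_\xi^ku(x)|\le\bigl(Ck/r_\xi(x)\bigr)^k,\qquad x\in\Omega,\quad k\ge1 .
\]
\end{lem}

\begin{proof}
The product rule and Young's inequality give, for smooth $p$ and $\chi$,
\begin{align}
 \cL(p^2)&\le c^{-1}(\cL p)^2-2\eps|\nabla p|^2,\label{eq:B1}\\
 \cL(\chi^2p^2)&\le c^{-1}\chi^2(\cL p)^2
 +p^2\bigl(8\eps|\nabla\chi|^2-\eps\Delta(\chi^2)+b\cdot\nabla(\chi^2)\bigr).\label{eq:B2}
\end{align}
Fix $x_0$ and $k$, and put $r=r_\xi(x_0)\le D$. We construct open sets
$\Omega\supset G_0\supset\dots\supset G_k\ni x_0$, with $r_\xi>0$ on $\overline{G_0}$, such that
\[
 m_j=\sup_{G_j}|\partial_\xi^ju|,\qquad N_j=m_j+\|\partial_\xi^jf\|_{W^{1,\infty}(\Omega)}
\]
satisfy
\begin{equation}\label{eq:rec}
 m_{j+1}\le(Ck/r)N_j+(Ck/r)^{j+1},\qquad0\le j<k .
\end{equation}
We have $m_0\le1/c$, and $N_j\le m_j+C(Ck/r)^j$ by Cauchy's estimates. So iteration of
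\eqref{eq:rec} proves the lemma. Below, $w=\partial_\xi^ju$, $p=\partial_\xi w$, and $K$ denotes a
sufficiently large constant.

\medskip\noindent\emph{Case 1: no inflow facet has $n_i\cdot\xi\ne0$.}
Let $I=\{i:n_i\cdot\xi\ne0\}$, $\lambda_i=\ell_i$, and $\kappa=1/3$. Then
\begin{equation}\label{eq:lam}
 b\cdot\nabla\lambda_i\le0,\qquad\lambda_i(x_0)>2\kappa r\qquad(i\in I).
\end{equation}
Put $h=\kappa r/k$ and $G_j=\Omega\cap\{\lambda_i>\kappa r+jh,\ i\in I\}$. Take a smooth nondecreasing
function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and set
\[
 \chi=\prod_{i\in I}\vartheta\Bigl(\frac{\lambda_i-\kappa r-jh}{h}\Bigr),\qquad
 \Phi=\chi^2p^2+Kh^{-2}w^2 .
\]
Since $b\cdot\nabla\chi\le0$, the bracket in \eqref{eq:B2} is at most $C\eps h^{-2}$. The negative
term in \eqref{eq:B1} for $w$ absorbs it, so $\cL\Phi\le Ch^{-2}N_j^2$ in $G_j$. On $\partial G_j$
we have $\chi p=0$ by (a). Hence $\Phi\le Ch^{-2}N_j^2$. As $\chi=1$ on $G_{j+1}$, this gives
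\eqref{eq:rec}.

\medskip\noindent\emph{Case 2: $b\ne0$ and $\xi=b/|b|$.}
Put $h=r/(12k)$ and $G_j=\Omega\cap B(x_0,3(k+1-j)h)$. The closures of these sets meet only
characteristic facets. Fix $x_1\in G_{j+1}$ and let $\delta=\min(h,\sqrt{\eps h})$, so that
\[
 \eps\delta^{-2}=\max(\eps h^{-2},h^{-1})\ge1/D .
\]
Let $y\in\overline B(x_1,2h)$ be in the relative interior of a facet $F_i$. On
$\Omega\cap B(y,h)\cap\{\ell_i<\delta\}$, consider
\[
 \Psi=N_j\Bigl[\frac{|x-y|^2}{h^2}+K\Bigl(\frac{2\ell_i}\delta-\frac{\ell_i^2}{\delta^2}\Bigr)\Bigr].
\]
Because $\beta_i=0$, we have $\cL\Psi\ge N_j(2K-C)\eps\delta^{-2}\ge N_j$. Also $\Psi\ge|w|$ on the
boundary of this set. Thus $|w|\le\Psi$, and $|\nabla w(y)|\le CN_j/\delta$.

Now take a standard cutoff $\chi$ supported in $B(x_1,2h)$ and equal to $1$ on $B(x_1,h)$. The
bracket in \eqref{eq:B2} is at most $C\eps\delta^{-2}$. The argument of Case~1, applied with (b)
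to $\chi^2|\nabla w|^2+K\delta^{-2}w^2$, gives
\begin{equation}\label{eq:grad}
 |\nabla w|\le CN_j/\delta\qquad\text{in }\Omega\cap B(x_1,h).
\end{equation}
If $h\le\eps$, then $\delta=h$ and \eqref{eq:rec} follows. Suppose $h>\eps$. The equation for $w$
implies
\[
 d\,\eps^2|\nabla^2w|^2\ge(\eps\Delta w)^2\ge\tfrac12|b|^2p^2-CN_j^2 .
\]
Applying \eqref{eq:B1} to the components of $\nabla w$, we obtain
\[
 \cL\Bigl(\frac\eps h|\nabla w|^2\Bigr)\le\frac{CN_j^2}h-\frac{|b|^2}{dh}\,p^2 .
\]
For a cutoff supported in $B(x_1,h)$ with $\chi(x_1)=1$, the bracket in \eqref{eq:B2} is at most
$C/h$. Therefore $\Phi=\chi^2p^2+K\eps h^{-1}|\nabla w|^2$ satisfies $\cL\Phi\le CN_j^2/h$ in
$\Omega\cap B(x_1,h)$. By \eqref{eq:grad}, its upper limits at the boundary are at most
$CN_j^2/h^2$. Hence $|p(x_1)|\le CN_j/h$, which gives \eqref{eq:rec}.

\medskip\noindent\emph{Case 3: the inflow facet is $F_1$, and $n_1\cdot\xi\ne0$.}
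Write $\xi=\alpha b+\xi'$ with $n_1\cdot\xi'=0$. By Case~2, we may assume $\xi'\ne0$. Let
$J=\{i:\beta_i=n_i\cdot\xi=0\}$, and let $I$ be the complement of $J\cup\{1\}$. For $i\in I$, set
\[
 \lambda_i=\begin{cases}\ell_i,&n_i\cdot\xi\ne0,\\
 \ell_i+(|\beta_i|/\beta_1)(\ell_1-r/2),&n_i\cdot\xi=0.\end{cases}
\]
In the second line $\beta_i<0$. Since $\ell_1(x_0)\ge r$, condition \eqref{eq:lam} holds for a
fixed $\kappa\in(0,1/3]$. Define $h$, $\chi$, and $\Phi$ as in Case~1, and put
\[
 G_j=\Omega\cap\{\ell_1>r/2\}\cap\{\lambda_i>\kappa r+jh,\ i\in I\}.
\]
Then $r_\xi\ge\kappa r$ on $\overline{G_0}$. The only new boundary points are those
$y\in\Omega\cap\overline{G_j}$ with $\ell_1(y)=r/2$.

At such a point $\lambda_i=\ell_i$, so $\ell_i(y)\ge\kappa r$ for every $i\notin J$. The facets in $J$ are
parallel to both $b$ and $\xi'$. Hence, for a small fixed $\gamma$, the parallelogram
$\{y+sb+s'\xi':|s|,|s'|\le\gamma r\}$ lies in $\Omega$, and $r_b,r_{\xi'}\ge\kappa r/2$ on it. Cases~1
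and~2 together with (c) give $|\partial_\xi^{j+1}u(y)|\le(Ck/r)^{j+1}$. The maximum principle for
$\Phi$ now yields \eqref{eq:rec}.
\end{proof}

\paragraph{Adapted bases.}
Given positive numbers $\rho_1,\dots,\rho_m$, scan the indices in order of increasing $\rho_i$. Keep
each index whose normal is outside the span of the preceding normals. Call the kept indices
$i_1,\dots,i_d$, and let $\xi_1,\dots,\xi_d$ be the Gram--Schmidt orthonormalization of their
normals. Only finitely many bases arise, and
\begin{equation}\label{eq:flag}
 n_i\cdot\xi_j\ne0\quad\Longrightarrow\quad\rho_i\ge\rho_{i_j}.
\end{equation}
Expand $n_i$ in the $\xi_j$, and expand $\xi_j$ in $n_{i_1},\dots,n_{i_j}$. This shows that, uniformly
in $\rho$ and $\xi\in\mathbb C^d$,
\begin{equation}\label{eq:norms}
 \max_i\frac{|n_i\cdot\xi|}{\rho_i}\asymp\max_j\frac{|n_{i_j}\cdot\xi|}{\rho_{i_j}}
 \asymp\max_j\frac{|\xi_j\cdot\xi|}{\rho_{i_j}} .
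\end{equation}

\begin{thm}[Diffusion-uniform analyticity]\label{thm:reg}
Suppose that $\Omega$ has at most one inflow facet. There are $C$ and $\kappa_0\in(0,1/2]$,
independent of $\eps$, such that for every $x\in\Omega$ the function $\xi\mapsto u(x+\xi)$ extends
holomorphically to $\{\xi\in\mathbb C^d:\|\xi\|_x<\kappa_0\}$, with modulus at most $C$.
\end{thm}

\begin{proof}
Take the basis adapted to $\rho_i=\ell_i(x)$. By \eqref{eq:flag}, on the box
$\{x+\sum_jt_j\xi_j:|t_j|\le\rho_{i_j}/(2d)\}$ we have $\ell_i\ge\rho_i/2$ and
$r_{\xi_j}\ge\rho_{i_j}/2$. Rescale the box to a cube and apply Lemma~\ref{lem:dir} and (c). Then use
\eqref{eq:norms}.
\end{proof}

\subsection{From analyticity to integrated Cauchy atoms}

Put $t(x)=(\ell_1(x),\dots,\ell_m(x),\mu_1\ell_1(x),\dots,\mu_m\ell_m(x))$. For $K\ge1$, let $\cE_K$ be
the set of finite real sums
\[
 S(x)=\sum_\lambda c_\lambda e^{-\lambda\cdot t(x)},\qquad
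 \lambda\in\bigl(\{0\}\cup[e^{-K},e^K]\bigr)^{2m},\qquad\sum_\lambda|c_\lambda|\le e^K .
\]
Such sums are bounded by $e^K$ on $\Omega$, and $\cE_K\cdot\cE_{K'}\subset\cE_{K+K'}$. The number of
terms is not restricted.

\begin{lem}[Exponential sums]\label{lem:exp}
Suppose that $\Omega$ has at most one inflow facet. There are constants $C,N_0$ such that, for every
integer $N\ge N_0$, some $S\in\cE_{CN}$ satisfies $\|u-S\|_{L^\infty(\Omega)}\le Ce^{-N}$.
\end{lem}

\begin{proof}
\emph{Step 1: intervals.}
Let $\kappa\in(0,1/2]$ be a constant to be fixed in Step~2. Fix $i$ and put $\alpha=e^{-N}/\mu_i$.
For $N\ge N_0$ we have $\alpha\le a_0$. Let $\theta_1<\dots<\theta_P$ be the points of $(0,D)$ that
belong to
\[
 \kappa\mathbb N\ \cup\ \bigl(\{\kappa\alpha(1+\kappa)^q:q=0,1,\dots\}\cap(0,4N/\mu_i]\bigr).
\]
Then $P=O(N)$, uniformly in $\eps$. Put $\theta_0=0$, $\theta_{P+1}=D$, and
\[
 I_{i,p}=[(1-\kappa)\theta_p,(1+\kappa)\theta_{p+1}],\qquad0\le p\le P .
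\]
If $\theta_p\ge2N/\mu_i$, set $a_{i,p}=a_0$ and note that $\theta_{p+1}-\theta_p\le\kappa$. Otherwise, set
$a_{i,p}=\alpha$ and note that $\theta_{p+1}\le\max(\kappa\alpha,(1+\kappa)\theta_p)$. In both cases, for
$\ell\in I_{i,p}$,
\begin{equation}\label{eq:cells}
 |I_{i,p}|\le C\kappa(\ell+a_{i,p}),\qquad\min(1,\mu_ia_{i,p})\,e^{-\mu_i\ell}\le e^{-N},
\end{equation}
where $C$ does not depend on $\kappa$.

\medskip\noindent\emph{Step 2: local approximation.}
For each of the $O(N^m)$ multi-indices $\nu=(p_1,\dots,p_m)$, let
$Q_\nu=\{x\in\Omega:\ell_i(x)\in I_{i,p_i}\text{ for all }i\}$. If $Q_\nu$ is empty, put $S_\nu=0$.
Otherwise, choose $x_\nu\in Q_\nu$ and set $a=(a_{i,p_i})_i$. By \eqref{eq:move} and \eqref{eq:cells},
$|u-u^a|\le Ce^{-N}$ on $Q_\nu$.

Take the indices adapted to $\rho_i=\ell_i(x_\nu)+a_i$, and introduce the coordinates
\[
 z_j=\exp\Bigl(-\frac{\ell_{i_j}(x)-\ell_{i_j}(x_\nu)}{\rho_{i_j}}\Bigr)-1,\qquad1\le j\le d .
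\]
Apply Theorem~\ref{thm:reg} on $\Omega^a$ and use \eqref{eq:norms}. It follows that $u^a$ is a
holomorphic function of $z$, bounded by $C$, on a polydisc $|z_j|\le\kappa_1$. Here
$\kappa_1\in(0,1)$ does not depend on $\kappa$. By \eqref{eq:cells}, we can fix $\kappa$ so that
$|z_j|\le\kappa_1/e$ on $Q_\nu$. Let $S_\nu$ be the Taylor polynomial of degree $N$ in each $z_j$. Then
\[
 |u-S_\nu|\le Ce^{-N}\qquad\text{on }Q_\nu .
\]
Each $z_j$ is a combination of $1$ and $e^{-\ell_{i_j}/\rho_{i_j}}$ with absolute coefficient sum at
most $e+1$. Moreover, either $\rho_i\in[a_0,a_0+D]$ or $\mu_i\rho_i\in[e^{-N},CN]$. Cauchy's
estimates therefore give $S_\nu\in\cE_{C_1N}$ for a constant $C_1$.

\medskip\noindent\emph{Step 3: partition of unity.}
Consider the binomial tail
\[
 B(y)=\sum_{n/e\le q\le n}\binom nq y^q(1-y)^{n-q}.
\]
It increases from $0$ to $1$ on $[0,1]$, and its monomial coefficients have absolute sum at most
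$3^n$. Let $\eta=e^{-(C_1+2)N}$. By Hoeffding's inequality, some $n=O(N)$ gives
$B(e^{-1-\kappa})\le\eta$ and $B(e^{-1+\kappa})\ge1-\eta$.

For each $i$, put $H_0=0$, $H_{P+1}=1$, and $H_p=B(e^{-\ell_i/\theta_p})$ for $1\le p\le P$. The
functions $\chi_{i,p}=H_{p+1}-H_p$ are nonnegative and sum to $1$. Each is at most $\eta$ where
$\ell_i\notin I_{i,p}$. They belong to $\cE_{CN}$, because either $\theta_p\in[\kappa,D]$ or
$\mu_i\theta_p\in[\kappa e^{-N},4N]$. Set
\[
 \chi_\nu=\prod_i\chi_{i,p_i},\qquad S=\sum_\nu\chi_\nu S_\nu\in\cE_{CN}.
\]
In $u-S=\sum_\nu\chi_\nu(u-S_\nu)$, the indices with $x\in Q_\nu$ contribute at most $Ce^{-N}$ at $x$.
The others contribute at most $CN^m\eta e^{C_1N}\le Ce^{-N}$.
\end{proof}

We now replace exponentials by atoms. As in \cite{glx}, we integrate a Cauchy representation. A
maximal-volume selection, of the kind familiar from Auerbach bases, then makes the exponent in
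the number of atoms independent of $m$.

\begin{lem}[Compression]\label{lem:compress}
For every convex polytope and every $K\ge1$, there is an $M$-atom space $X$ with $M\le CK^{2d}$ and
the following property. For each $S\in\cE_K$, some $v\in X$ satisfies
$\|S-v\|_{L^\infty(\Omega)}\le Ce^{-K}$. Moreover, for each $x\in\Omega$, the function
$\xi\mapsto v(x+\xi)$ is holomorphic and bounded by $Ce^{2K}$ on $\|\xi\|_x<1/2$.
\end{lem}

\begin{proof}
Let $\Gamma=\{-1+re^{\pm\ii\pi/4}:r\ge0\}$, oriented positively around $[0,\infty)$. It contains the
point $\ii$. For $\zeta\in\Gamma$, integrate along $\Gamma$ to define
\[
 G_\zeta(\tau)=\int_\ii^\zeta\frac{d\omega}{\omega-\tau}=\log(\tau-\zeta)-\log(\tau-\ii).
\]
Cauchy's formula and integration by parts give
\begin{equation}\label{eq:cauchy}
 e^{-\tau}=\frac1{2\pi\ii}\int_\Gamma e^{-\zeta}G_\zeta(\tau)\,d\zeta,\qquad\tau\ge0 .
\end{equation}
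Let $g$ be the real or imaginary part of $G_\zeta/(1+|\zeta|)$ on $[0,\infty)$, where $\zeta\ne-1$. For
$\tau_0\ge0$ we have $\dist(\tau_0,\Gamma)=(1+\tau_0)/\sqrt2$. Hence $g$ extends holomorphically with
\begin{equation}\label{eq:g}
 |g(\tau)|\le\frac C{1+\tau_0}\qquad\text{for }|\tau-\tau_0|\le\frac{1+\tau_0}2 .
\end{equation}
Let $\mathcal D$ be the set of all functions $g(\lambda\cdot t(x))$, with $\lambda$ as in the definition of
$\cE_K$. Each belongs to $\cV_2$. By \eqref{eq:cauchy}, $\cE_K$ lies in the closed symmetric convex
hull of $Ce^K\mathcal D$.

Cut $\Omega$ by the hyperplanes $t_j(x)=(9/8)^p$ for all $j$ and $|p|\le CK$. Choose $C$ so that the
lowest level is at most $e^{-K}/(16m)$ and the highest is at least $e^{5K}$. These $O(K)$
hyperplanes produce $O(K^d)$ cells, counting cells of all dimensions.

Fix a cell, a point $x_0$ in it, and an element $g(\lambda\cdot t)$ of $\mathcal D$. Suppose that
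$\lambda_j\ne0$ for some $j$ with $t_j$ above the highest level. Then $\lambda\cdot t\ge e^{4K}$, and the
element is $O(e^{-4K})$ on the cell. In the remaining case,
\[
 |\lambda\cdot t(x)-\lambda\cdot t(x_0)|\le\tfrac18\bigl(1+\lambda\cdot t(x_0)\bigr)
\]
on the cell. By \eqref{eq:g}, the Taylor polynomial of degree $\lceil4K\rceil$ then has error
$O(e^{-4K})$. Thus there is a space of piecewise polynomials, of dimension $q\le CK^{2d}$, that
contains for every $\phi\in\mathcal D$ an element $y_\phi$ with $\sup_\Omega|\phi-y_\phi|\le Ce^{-4K}$.

The set $\{y_\phi\}$ is bounded. From it choose a basis $y_{\phi_1},\dots,y_{\phi_{q'}}$ of its span whose
determinant, in fixed coordinates, has at least half the supremal modulus. By Cramer's rule, every
$y_\phi$ equals $\sum_j\alpha_jy_{\phi_j}$ with $|\alpha_j|\le2$. Consequently,
\[
 \Bigl\|\phi-\sum_j\alpha_j\phi_j\Bigr\|_{L^\infty(\Omega)}\le C(1+2q)e^{-4K}.
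\]
The existence of such coefficients passes to the closed symmetric convex hull. So each
$S\in\cE_K$ is within $Cqe^{-3K}\le Ce^{-K}$ of a sum $v=\sum_j\alpha_j\phi_j$ with $|\alpha_j|\le Ce^K$.
Let $X$ be the space determined by the at most $2q$ atoms in the $\phi_j$.

Finally, $\|\xi\|_x<1/2$ implies $|\lambda\cdot t(x+\xi)-\lambda\cdot t(x)|\le\frac12\lambda\cdot t(x)$. So
\eqref{eq:g} gives $|v(x+\xi)|\le Cqe^K\le Ce^{2K}$.
\end{proof}

\subsection{Uniform exponential rates and PDE consequences}

\begin{thm}[Global approximation with all derivatives]\label{thm:main}
Let $\Omega\subset\R^d$ be a convex polytope with at most one inflow facet. There are $C,\gamma>0$ with
the following property. For every $\eps\in(0,1]$ and $M\ge1$, there is an $M$-atom space $X$ such
that, for every $f\in\cA$, some $v\in X$ satisfies
\begin{equation}\label{eq:main}
 |\partial_\xi^k(u_\eps-v)(x)|\le C^{k+1}k!\,\|\xi\|_x^k\,\exp\bigl(-\gamma M^{1/(2d)}\bigr)
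\end{equation}
for all $x\in\Omega$, $\xi\in\R^d$, and $k\ge0$.
\end{thm}

\begin{proof}
For bounded $M$, take $v=0$ and use Theorem~\ref{thm:reg}. Otherwise, Lemmas~\ref{lem:exp}
and~\ref{lem:compress}, with a suitable $N\asymp M^{1/(2d)}$, give $X$ and $v$ with
$\|u-v\|_{L^\infty(\Omega)}\le Ce^{-N}$.

Let $\|\xi\|_x=1$. The function $F(z)=(u-v)(x+z\xi)$ is holomorphic and bounded by $e^{CN}$ on
$|z|<\kappa_0$. On the real diameter it is bounded by $Ce^{-N}$. In each half-disc, the harmonic
measure of the semicircle at $z$ is $O(|z|)$. The two-constants theorem therefore gives
$|F|\le Ce^{-N/2}$ on a smaller disc of fixed radius. Cauchy's estimates prove \eqref{eq:main}.
\end{proof}

Thus $O(\log^{2d}(1/\eta))$ atoms give accuracy $\eta$ for every $\eps$. The theorem includes
reaction--diffusion on every convex polytope and axial flow in every convex polyhedral prism.

\paragraph{The strong formulation.}
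Let $\varrho=\eps+\min\{\ell_i:\beta_i<0\}$ if $b\ne0$, and $\varrho=1$ if $b=0$. Define the convex loss
\[
 \mathcal J(v)=\|v\|_{L^\infty(\partial\Omega)}+\|\varrho\,(\cL v-f)\|_{L^\infty(\Omega)} .
\]
Since $\int_\Omega\varrho^{-2}\le C/\eps$, it controls $\eps^{1/2}\|\cL v-f\|_{L^2(\Omega)}$. This is the global
form of the scaled residual considered in \cite{glx} for exponential layers.

\begin{cor}[Residual minimization]\label{cor:res}
Under the assumptions of Theorem~\ref{thm:main}, there is an $M$-atom space, independent of
$f\in\cA$, on which every minimizer $v_*$ of $\mathcal J$ satisfies
\[
 \mathcal J(v_*)\le Ce^{-\gamma M^{1/(2d)}},\qquad
 \|u_\eps-v_*\|_{L^\infty(\Omega)}\le C(1+|\log\eps|)\,e^{-\gamma M^{1/(2d)}} .
\]
\end{cor}

\begin{proof}
We may assume that $M$ is large. Theorem~\ref{thm:main} holds on all $\Omega^a$ with common constants.
Write its exponential factor as $\eta^3$, take $a_i=\eta/\mu_i$, and let $v$ approximate $u^a$. By
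\eqref{eq:move}, $|v|\le C\eta$ on $\partial\Omega$. In $\Omega$ we have $\ell_i+a_i\ge\eta(\ell_i+1/\mu_i)$, so
\[
 |\cL v-f|\le C\eta\Bigl(1+\sum_i\Bigl[\frac{\eps}{(\ell_i+1/\mu_i)^2}+\frac{|\beta_i|}{\ell_i+1/\mu_i}\Bigr]\Bigr)
 \le\frac{C\eta}\varrho .
\]
Here \eqref{eq:mu} bounds the terms with $\beta_i\ge0$. Hence $\mathcal J(v_*)\le C\eta$.

For an outflow facet and $K=2/|\beta_i|$, put $\phi_i=\log\bigl((K+D)/(K\eps+\ell_i)\bigr)$. Then
$0\le\phi_i\le C(1+|\log\eps|)$ and $\cL\phi_i\ge|\beta_i|/(2(K\eps+\ell_i))$. Comparing $u-v_*$ with
$C\mathcal J(v_*)(1+\sum_{\beta_i<0}\phi_i)$ proves the second estimate.
\end{proof}

\begin{remark}
The case $k=0$ of Theorem~\ref{thm:main} also holds for one hidden layer of $\tanh$ neurons. The
function $g(\tau)=e^{-\tau}$ satisfies \eqref{eq:g}, so it can be used directly in
Lemma~\ref{lem:compress}. As in \cite{osx}, it is the uniform limit on $[0,\infty)$ of
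$\frac12e^T\bigl(1-\tanh\frac{\tau+T}2\bigr)$ as $T\to\infty$.
\end{remark}

\begin{remark}\label{rem:fixed}
If constants may depend on $\eps$, Case~1 of Lemma~\ref{lem:dir} needs no sign condition, since
$|b\cdot\nabla(\chi^2)|\le C/h$. For each fixed $\eps$, \eqref{eq:main} therefore holds on every convex
polytope and for every $b$.
\end{remark}

\section{Obstructions for Arbitrary Activations}\label{sec:lower}

The lower bounds in this section concern $\cR_M$. They allow a different continuous activation in
each neuron and arbitrary dependence of all parameters on $\eps$. We use the fact that $\cR_M$ is
preserved by affine changes of variables, restrictions to affine subspaces, and finite differences.

\subsection{Straight interior layers}

A product of $M$ finite differences annihilates a sum of $M$ ridge functions, but it may amplify
errors by $2^M$. We replace each difference by a filter of $L^2$ norm at most $1+1/M$. The device is
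analogous to Hal\'asz's construction of bounded polynomials with prescribed zeros \cite{halasz}.

\begin{lem}[Localized functions on a half-plane]\label{lem:half}
Let $w\ne0$ be continuous and square integrable on $H=[0,\infty)\times\R$. There are $C\ge1$ and
$\gamma>0$ such that, with $R=CM^3\log(3M)$,
\[
 \sup_{[0,R]\times[-R,R]}|w-v|\ge\gamma/R\qquad\text{for all }M\ge1,\ v\in\cR_M .
\]
\end{lem}

\begin{proof}
Fix a smooth $\varphi$, compactly supported in $H$, with $\int w\varphi=1$. Let $\omega_j\in H$ be a unit
vector along which the $j$th term of $v$ is constant. For $0<\lambda\le1$ and
$L=\lambda^{-1}\log(2M)$, define the averages
\[
 (P_j\phi)(x)=\frac{\lambda}{1-e^{-\lambda L}}\int_0^Le^{-\lambda r}\phi(x-r\omega_j)\,dr .
\]
For $L=\infty$, the Fourier multiplier of $I-P_j$ would be $\ii\sigma/(\lambda+\ii\sigma)$, where $\sigma$ is the
frequency along $\omega_j$. This has modulus at most $1$. Truncation changes the kernel by
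$2e^{-\lambda L}=1/M$ in total variation, so $\|I-P_j\|_{L^2\to L^2}\le1+1/M$. Moreover,
\[
 \|P_j\varphi\|_2^2\le\|P_j\varphi\|_1\|P_j\varphi\|_\infty\le C\lambda .
\]
Set $\psi=\prod_j(I-P_j)\varphi$. The factors commute, and the $j$th factor makes $\psi$ orthogonal to the
$j$th term of $v$. Hence $\int v\psi=0$. Also $\|\psi\|_2\le e\|\varphi\|_2$, and telescoping gives
$\|\psi-\varphi\|_2\le CM\sqrt\lambda$.

Take $\lambda$ to be a small multiple of $M^{-2}$, so that $\int w\psi\ge1/2$. Then $\psi$ is supported in
$[0,R]\times[-R,R]$, and $\|\psi\|_1\le CR$. The claim follows from $\int(w-v)\psi\ge1/2$.
\end{proof}

\begin{thm}[Two inflow facets force algebraic rates]\label{thm:alg}
On every convex polytope and for every $f\in\cA$,
\[
 \sup_{0<\eps\le1}\dist(u_\eps,\cV_M)\le CM^{-1/(2d)}.
\]
If there are at least two inflow facets and $f=1$, then
\[
 \sup_{0<\eps\le1}\dist(u_\eps,\cR_M)\ge\gamma M^{-31}\qquad\text{for all }M\ge1 .
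\]
\end{thm}

\begin{proof}
\emph{Upper bound.}
By \eqref{eq:lip}, $u$ is a Lipschitz function of $(e^{-t_j(x)})_{j\le2m}$, with a uniform constant.
Extend this function to $[0,1]^{2m}$ with the same constant. Jackson's theorem gives a polynomial of
degree $N$ in each variable with error $C/N$. This polynomial is bounded on the cube, so its
coefficients have absolute sum at most $C^N$. It therefore defines an element of $\cE_{CN}$, and
Lemma~\ref{lem:compress} applies.

\medskip\noindent\emph{The interior layer.}
The inflow facets form the graph, in the direction $b$, of a convex piecewise affine function over
the projection of $\overline\Omega$ onto $b^\perp$. So two of them, say $F_1$ and $F_2$, share a face of
codimension two. Take the origin in the relative interior of that face. It lies on no other facet.
Put
\[
 s=\tfrac12(\ell_1/\beta_1+\ell_2/\beta_2),\qquad\tau=\tfrac12(\ell_1/\beta_1-\ell_2/\beta_2).
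\]
Complete these to linear coordinates $(s,\tau,y)$ with $b\cdot\nabla y=0$. Then $b\cdot\nabla=\partial_s$. The
domain lies in the wedge $|\tau|<s$ and coincides with it near the origin.

Let $\alpha=|\nabla\tau|^2$, and let $W(S,T)$ be the heat-kernel solution of $W_S=\alpha W_{TT}$ with
$W(0,T)=|T|$. It satisfies $W(\lambda^2S,\lambda T)=\lambda W(S,T)$ for $\lambda>0$, and
\[
 0\le W-|T|\le C\sqrt S\,e^{-T^2/(4\alpha S)},\qquad|W_{ST}|\le CS^{-1},\qquad|W_{SS}|\le CS^{-3/2}.
\]
Set $U=s-W(\eps(s+\eps),\tau)$. Then $|U|\le C(s+\eps)$ in $\Omega$, and $|U|\le C\eps$ on $F_1\cup F_2$. A
direct computation gives
\[
 \cL U-1=cU+2\eps^2(\nabla s\cdot\nabla\tau)W_{ST}+\eps^3|\nabla s|^2W_{SS}
 =O\Bigl(s+\frac\eps{s+\eps}\Bigr).
\]
For a large constant $K$, the function
\[
 \Psi=s^2+|y|^2+K\eps\bigl(1+\log(1+s/\eps)\bigr)
\]
satisfies $\cL\Psi\ge2s-C\eps+K\eps/(s+\eps)\ge s+\eps/(s+\eps)$. On the other facets it is bounded below
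by a positive constant. The maximum principle yields
\begin{equation}\label{eq:wake}
 |u-U|\le C\Psi\qquad\text{in }\Omega .
\end{equation}

\medskip\noindent\emph{Lower bound.}
Let $w$ be the third forward difference in $T$, with unit step, of $W(1+S,T)$. It is nonzero. It is
square integrable on $H$, because
\[
 \|w(S,\cdot)\|_2\le\|W_{TTT}(1+S,\cdot)\|_2=C(1+S)^{-3/4}.
\]
Let $R$ and $\gamma$ be as in Lemma~\ref{lem:half}. Choose $\eps^{1/4}=\kappa R^{-3}$, where $\kappa$ is a small
constant. Restrict to the plane $y=0$ and substitute
\[
 s=\eps^{1/2}(1+S)-\eps,\qquad\tau=\eps^{3/4}T,\qquad0\le S\le R,\quad|T|\le R+3 .
\]
For small $\kappa$, these points lie in $\Omega$. By \eqref{eq:wake},
\[
 \bigl|\eps^{-3/4}(s-u)-W(1+S,T)\bigr|\le C\eps^{1/4}(R^2+|\log\eps|)\le\frac{C\kappa\log(e/\kappa)}R .
\]
Let $v\in\cR_M$. The third difference in $T$ removes $s$, and it maps $-\eps^{-3/4}v$ into $\cR_M$. So
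Lemma~\ref{lem:half} gives
\[
 \frac\gamma R\le8\eps^{-3/4}\|u-v\|_{L^\infty(\Omega)}+\frac{C\kappa\log(e/\kappa)}R .
\]
Fix $\kappa$ so that the last term is at most $\gamma/(2R)$. Then
$\|u-v\|_{L^\infty(\Omega)}\ge\gamma\kappa^3R^{-10}/16$. Since $R^{10}\le CM^{31}$, the proof is complete.
\end{proof}

\subsection{Curved boundary layers}

Let $B$ be the closed unit ball. For $\theta\in\mathbb S^{d-1}$ and $|t|\le1$, let $A_\theta v(t)$ be the mean of
$v$ over the section $B\cap\{\theta\cdot x=t\}$. In particular, $A_\theta v(1)=v(\theta)$. Surface measure is
normalized to have mass one.

\begin{lem}[Averages of ridge sums]\label{lem:avg}
Let $v\in\cR_M$ have directions $\xi_1,\dots,\xi_M$. Let $T$ be a spherical polynomial of degree at most
$N$ that vanishes at all $\pm\xi_j$. Then $t\mapsto\int T(\theta)A_\theta v(t)\,d\theta$ is a polynomial of degree
at most $N$.
\end{lem}

\begin{proof}
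By linearity and Weierstrass' theorem, it suffices to take $v=C_n^{d/2}(\xi\cdot x)$, where $C_n^{d/2}$ is
a Gegenbauer polynomial and $T(\pm\xi)=0$. The Gegenbauer product formula gives
\[
 A_\theta v(t)=C_n^{d/2}(t)\,C_n^{d/2}(\xi\cdot\theta)/C_n^{d/2}(1).
\]
This settles the case $n\le N$. The function $C_n^{d/2}(\xi\cdot\theta)$ is the sum of the reproducing
kernels of the spherical harmonics of degrees $n,n-2,\dots$; see \cite{pet}. For $n>N$, its integral
against $T$ is therefore $\frac12\bigl(T(\xi)+(-1)^nT(-\xi)\bigr)=0$.
\end{proof}

\begin{thm}[Curvature prevents uniform convergence]\label{thm:curved}
Let $\Omega$ be a bounded convex domain, and let $f=1$. Suppose that $\partial\Omega$ is $C^2$ near a point $p$
and has $k\ge1$ nonzero principal curvatures there. Suppose also that either $b=0$ or
$b\cdot n(p)<0$, where $n$ is the inward normal. Put $\delta=\sqrt\eps$ in the first case and $\delta=\eps$ in
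the second. There is $\gamma>0$ such that, for all sufficiently small $\eps$,
\[
 M\le\gamma\,\delta^{-k/2}\qquad\Longrightarrow\qquad\dist(u_\eps,\cR_M)\ge\gamma .
\]
\end{thm}

\begin{proof}
\emph{Step 1: the layer.}
We have $0\le u\le1/c$. We claim that there are $C_0,c_0>0$ such that, in a fixed neighborhood of $p$,
\begin{equation}\label{eq:layer}
 u(x)\le C_0\dist(x,\partial\Omega)/\delta,\qquad
 u(x)\ge c_0\quad\text{if }\dist(x,\partial\Omega)\ge C_0\delta .
\end{equation}
The first bound follows from the barrier \eqref{eq:bar}, applied to the supporting hyperplane at the
nearest boundary point.

For the second, take an inscribed ball $B(z,\rho)$ of fixed small radius, tangent at that point. Put
$E=\exp(-\mu(\rho^2-|x-z|^2))$, with $\mu$ a small fixed multiple of $1/\delta$. Then
\[
 \cL E=\bigl(c+2\mu b\cdot(x-z)-4\eps\mu^2|x-z|^2-2d\eps\mu\bigr)E .
\]
If $b=0$, this is nonnegative in the ball, and hence $u\ge(1-E)/c$ there. If $b\ne0$, it is nonnegative
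on the cap where $b\cdot(x-z)>\beta:=\rho|b\cdot n(p)|/2$. A small fixed multiple of
$b\cdot(x-z)-\beta-\rho|b|E$ is then a subsolution of \eqref{eq:pde} that is nonpositive on the boundary of
the cap. Near $p$ we have $b\cdot(x-z)\ge3\beta/2$. In both cases $E\le e^{-\mu\rho\dist(x,\partial\Omega)}$ at the
given point, and \eqref{eq:layer} follows.

\medskip\noindent\emph{Step 2: normalization.}
From now on we use only \eqref{eq:layer} and $0\le u\le1/c$. Restrict to the affine subspace through $p$
spanned by the normal and the $k$ curved principal directions. We may thus assume $d=k+1$. Place $p$
at the origin and write the boundary as $x_d=\varphi(x')$, with $\nabla\varphi(0)=0$.

Let $\eta>0$ be small. After a linear change of $x'$, we have $\nabla^2\varphi(0)=(1-\eta/2)I$. Now apply
$(x',x_d)\mapsto(x'/\lambda,x_d/\lambda^2)$ with $\lambda=\lambda(\eta)$ small. Then
$(1-\eta)I\le\nabla^2\varphi\le I$ on $|x'|\le3$, and the domain contains $\{|x'|\le3,\ \varphi<x_d<10\}$. At $p$,
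the distance to the boundary is asymptotic to $x_d-\varphi(x')$. So, after replacing $\delta$ by $\delta/\lambda^2$
and $C_0$ by $2C_0$, \eqref{eq:layer} still holds in a neighborhood of $p$. In particular, $C_0$ and $c_0$ do
not depend on $\eta$.

The graph of a lower unit hemisphere has Hessian at least $I$, and at most $(1+\eta)I$ near its lowest
point. Hence there are a nonempty open set $O\subset\mathbb S^{d-1}$ and $\phi_0>0$ with the following
property. For $\omega\in O$, the unit ball $z_\omega+B$ tangent at the boundary point with outward normal
$\omega$ lies in $\overline\Omega$, and
\begin{equation}\label{eq:osc}
 \dist(z_\omega+\theta,\partial\Omega)\le\eta\phi^2\qquad\text{if }\phi:=\angle(\theta,\omega)\le\phi_0 .
\end{equation}
We take $O$ and $\phi_0$ so small that these points lie well inside the neighborhood where
\eqref{eq:layer} holds.

\medskip\noindent\emph{Step 3: choice of the ball.}
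Let $n=\lfloor\kappa\delta^{-1/2}\rfloor$, with $\kappa$ to be chosen. Let $K_\omega(\theta)$ be the positive multiple of the
Jackson kernel $(\sin(n\phi/2)/\sin(\phi/2))^{2d}$ with $\|K_\omega\|_2=1$. Its degree is at most $dn$. Relative to
its maximum, it is bounded below for $\phi\le1/n$ and is $O((n\phi)^{-2d})$ elsewhere. Therefore
\begin{equation}\label{eq:jackson}
 \|K_\omega\|_1^2\le Cn^{-k},\qquad\int\phi^2K_\omega^2\,d\theta\le Cn^{-2}.
\end{equation}
Let $v\in\cR_M$ have directions $\xi_j$, and put $e_v=\|u-v\|_{L^\infty(\Omega)}$. We may assume $e_v\le1$. Within
the spherical polynomials of degree at most $dn$, let $\Pi$ be the orthogonal projection onto the
complement of those vanishing at all $\pm\xi_j$. Its rank is at most $2M$. Apply Young's inequality to
each element of an orthonormal basis of its range. This gives
\[
 \int\|\Pi K_\omega\|_2^2\,d\omega\le CMn^{-k}.
\]
If $M$ is at most a small constant times $|O|n^k$, some $\omega\in O$ therefore has
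$\|\Pi K_\omega\|_2\le cc_0/40$. Fix this $\omega$ and translate $z_\omega$ to the origin. The polynomial
$T=(K_\omega-\Pi K_\omega)^2$ vanishes at all $\pm\xi_j$, and
\[
 \|T\|_1\le1,\qquad\|T-K_\omega^2\|_1\le2\|\Pi K_\omega\|_2\le cc_0/20 .
\]

\medskip\noindent\emph{Step 4: Markov's inequality.}
Put
\[
 P(t)=\int T(\theta)A_\theta v(t)\,d\theta,\qquad Q(t)=\int K_\omega^2(\theta)A_\theta u(t)\,d\theta .
\]
Then $|P-Q|\le e_v+c_0/20$. As $\eps\to0$, estimates \eqref{eq:layer}--\eqref{eq:jackson} give
\[
 Q(1)\le C\eta/\kappa^2+o(1).
\]
Let $\sigma=C_1\delta$, with $C_1$ large in terms of $C_0$ and $d$. At least half of each section
$B\cap\{\theta\cdot x=1-\sigma\}$ has distance at least $C_0\delta$ from $\partial B$. Hence
$Q(1-\sigma)\ge c_0/2-o(1)$.

By Lemma~\ref{lem:avg}, $P$ is a polynomial of degree at most $2dn$. It is bounded by $1+1/c$ on
$[-1,1]$, so Markov's inequality gives
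\[
 |P(1)-P(1-\sigma)|\le(1+1/c)(2dn)^2\sigma\le C\kappa^2 .
\]
The constants $C$ in this step do not depend on $\kappa$ or $\eta$. Choose $\kappa$ with $C\kappa^2\le c_0/10$, and
then $\eta$ with $C\eta/\kappa^2\le c_0/10$. Combining the estimates gives
$c_0/2\le3c_0/10+2e_v+o(1)$. Thus $e_v\ge c_0/20$ for small $\eps$.
\end{proof}

\begin{remark}[Sharpness]
Let $\Omega$ be the unit ball, with $b=0$ and $f=1$. Put $\mu=\sqrt{c/\eps}$ and $E=e^{-\mu(1-|x|^2)/2}$. Then
$\cL E=(c(1-|x|^2)-d\eps\mu)E=O(\delta)$, so $u=(1-E)/c+O(\delta)$. With $|x|=\cos\phi$, the function $E$ has
Lipschitz constant $O(\delta^{-1/2})$ in $\phi$. By Jackson's theorem, polynomials in $|x|^2$ of degree
$n=O(\delta^{-1/2})$ approximate it to any fixed accuracy. Such polynomials are sums of $O(n^{d-1})$ ridge
polynomials. So the exponent $k/2=(d-1)/2$ cannot be increased.
\end{remark}

Table~\ref{tab:summary} collects the three regimes.

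\begin{table}[ht]
\centering
\caption{Best error of one hidden layer, in the worst case over $0<\eps\le1$ and $f\in\cA$.}
\label{tab:summary}
\small
\begin{tabular}{lll}
\toprule
Convex domain & Example & Uniform error\\
\midrule
Polytope, at most one inflow facet & Square, $b=(1,0)$ or $b=0$ & $O(\exp(-\gamma M^{1/(2d)}))$\\
Polytope, at least two inflow facets & Square, $b=(2,3)$ & Between $\gamma M^{-31}$ and $CM^{-1/(2d)}$\\
Curved outflow boundary & Disc, $b\ne0$ & Bounded away from zero\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

On a convex polytope, one hidden layer approximates all solutions of \eqref{eq:pde} with analytic
sources at a diffusion-uniform root-exponential rate exactly when there is at most one inflow facet.
In that case, the local thickness-uniform approximation of \cite{glx} has a global counterpart, which
includes interacting layers, corner singularities, and the strong residual. A second inflow facet
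reduces the uniform rate to an algebraic one, and a curved outflow boundary destroys uniform
convergence. No choice of continuous activation removes either obstruction.

Several questions remain open. We do not claim that the exponent $1/(2d)$ in \eqref{eq:introA} is
optimal, and the exponents in \eqref{eq:introB} are far apart. The proofs use constant coefficients
with $c>0$. The hidden parameters come from an existence argument, and the output coefficients may
grow like a power of the inverse accuracy. Finally, Corollary~\ref{cor:res} concerns a continuous loss,
so sampling and the training of hidden parameters require a separate analysis.

\end{document}
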